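# The Cost of Uncalibrated Classifiers in Two-Sample Conditional Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well two conditional distributions can be compared using classifiers that order the observations accurately but need not return accurate probabilities. The data are two samples of size $n$, and the classifiers are fixed in advance. The signal is the reduction in Brier risk from using the response, in addition to the covariates, to predict the sample label. Exact probabilities allow detection of signals of order $1/n$, while the weighted rank-sum test of Hu and Lei can miss a signal of any order below $n^{-1/2}$. We show that if the joint classifier is exact up to an unknown nondecreasing transformation, the minimax separation, in the worst case over scores and covariate distributions, is of order $n^{-5/6}$. This holds whether the covariate density ratio is known exactly or only through its ordering. Without covariate shift the order is $\sqrt{\log n}/n$. We also determine the separation, up to constants, for every known common bound on the mean squared errors of the classifiers. A matched-pair test attains these rates with no moment or overlap condition on the density ratios.

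## 1 Introduction

Let $P_1$ and $P_2$ be distributions of a pair $Z=(X,Y)$, with covariate densities $f_{k,X}$ and conditional densities $f_k(y|x)$. We observe $n$ independent draws from each and wish to test
$$H_0:\ f_1(\cdot|x)=f_2(\cdot|x)\quad\text{for almost every }x. \tag{1}$$
Let $L$ be a fair coin, and draw $Z$ from $P_1$ if $L=1$ and from $P_2$ if $L=0$. Write
$$\pi(x)=\mathbb P(L=1|X=x),\qquad \eta(z)=\mathbb P(L=1|Z=z),\qquad \rho=\mathbb E\{\eta(Z)-\pi(X)\}^2 .$$
On the common support of the covariates, (1) says that $\rho=0$.

Hu and Lei (2024) test (1) with a weighted rank sum. Its weights $g$ and conformity score $v$ are estimated from a marginal and a joint classifier through
$$g=\frac{f_{2,X}}{f_{1,X}}=\frac{1-\pi}{\pi},\qquad v=\frac{f_1(y|x)}{f_2(y|x)}=g\,\frac{\eta}{1-\eta}.$$
They note that $v$ matters only up to a monotone transformation. Unless $g$ is constant, this invariance does not extend to the classifier from which $v$ is computed. We ask what any test can achieve when it is the classifiers that are known only up to monotone transformations. Two examples show how this arises.

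**Example 1: Miscalibrated networks.** Suppose the joint classifier reports the true odds raised to a power $c>0$. It orders the observations perfectly. Yet the resulting conformity score is $v^cg^{1-c}$, which can order them very differently from $v$.

**Example 2: Single-index models.** Suppose $\eta(z)=\phi(b^\top z)$ for an unknown increasing Lipschitz link $\phi$, and $Z$ has finite second moments. A root-$n$ estimate of $b$ gives a score whose best monotone transformation has mean squared error $O_P(1/n)$. That transformation is still unknown.

Two approaches are already available. The rank-sum test with the true $g$ and $v$ detects $\rho\gg n^{-1/2}$ when these ratios are bounded away from zero and infinity, and no choice of score improves this order (Proposition 1). Alternatively, one can recalibrate by isotonic regression (Zadrozny and Elkan, 2002) and plug in. The usual risk bound (Zhang, 2002) then calls for $\rho\gg n^{-2/3}$. Neither order is optimal. When the information supplied is free of error, the optimal orders are as follows, the first being classical.

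| Information supplied | Minimax separation in $\rho$ |
|---|---|
| values of $\pi$ and $\eta$ | $1/n$ |
| values of $\pi$, ordering of $v$ | $\sqrt{\log n}/n$ |
| values of $\pi$, ordering of $\eta$ | $n^{-5/6}$ |
| orderings of $\pi$ and $\eta$ | $n^{-5/6}$ |

Thus a covariate shift, even a known one, can turn a logarithmic cost of miscalibration into a polynomial one. Theorems 1 and 2 extend the last two rows to classifiers with mean squared error at most a known $\varepsilon$. The two rows then separate: in the worst case, calibrating the marginal classifier improves the order exactly when $n^{-1}\ll\varepsilon\ll n^{-7/9}$.

**Related work in conditional and order-restricted testing.** Chen and Lei (2025) debias the rank-sum statistic, and Bordino and Berrett (2025) give permutation tests for a specified density ratio. Lee, Cha and Kim (2024), building on Shah and Peters (2020), show that (1) is untestable for continuous covariates without assumptions. They also convert two samples into one labelled sample, as we do. Our treatment of the classifiers as fixed functions with error bounds follows Balakrishnan, Kennedy and Wasserman (2023).

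The closest method is that of Hore, Soloff, Barber and Samworth (2025). They obtain finite-sample validity under a monotone null from weighted differences within matched pairs, and they analyze power for oracle and plug-in weights. Our statistic has the same form, with pairs matched on the propensity score (Rosenbaum and Rubin, 1983). The new ingredient is a set of weights that gives power when the signal is far below the error of estimating it. These weights use one-sided local averages, as in confidence bands for monotone curves (Dümbgen, 2003), and recursive splitting, as in Devroye and Reddad (2019).

The closest minimax results are those of Wei, Wainwright and Guntuboyina (2019). In the $d$-dimensional Gaussian sequence model they find squared testing radii $\sqrt{\log d}$ for the monotone cone and $\sqrt d$ for the orthant. The second row of the table is a two-sample counterpart of their first result. Our lower bounds use sparse priors of the kind found there, in Baraud (2002), and in Ingster and Suslina (2003). That an unknown null shape can make testing harder is familiar from Diakonikolas, Kane and Nikishkin (2015). To our knowledge, the last two rows and their extensions to inexact classifiers are new.

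## 2 Background

### 2.1 Problem formulation

The statistician is given nonrandom scores $t(x)$ and $s(x,y)$ with values in $[0,1]$. Any data used to fit them are independent of the two samples and are not used again. The *probability error* and *ranking error* of $s$ are, respectively,
$$\mathbb E\{\eta(Z)-s(Z)\}^2\qquad\text{and}\qquad \min_\phi\mathbb E\{\eta(Z)-\phi(s(Z))\}^2 .$$
The minimum is over nondecreasing $\phi:[0,1]\to[0,1]$ and is attained by Helly's selection theorem. The errors of $t$ are defined in the same way with $\pi$ in place of $\eta$.

For $\varepsilon,\tau\in[0,1]$ we consider two models.

**Model I (calibrated weights).** The ranking error of $s$ and the probability error of $t$ are at most $\varepsilon$, and $|t-1/2|\le\tau/2$.

**Model II (rankings only).** The ranking errors of $s$ and $t$ are at most $\varepsilon$.

The parameter $\tau$ bounds the covariate shift, and $\tau=1$ imposes no restriction. Model I is contained in Model II.

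Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A separation $r$ is *achievable* if, for all sample spaces and scores, some test has level $\alpha$ over the pairs $(P_1,P_2)$ in the model with $\rho=0$, and power at least $1-\beta$ over those with $\rho\ge r$. The test knows $s,t,\varepsilon,\tau$ and may use the observations in any way. The *minimax separation* is the infimum of the achievable $r$.

### 2.2 The weighted rank-sum test

Hu and Lei show that the local power of their test is governed by $\sqrt n\,\delta$, where $\delta=\mathbb E|v(Z_2)-v(Z_2')|$ and $Z_2,Z_2'$ are independent draws from $P_2$. If $g$ and $v$ are bounded away from zero and infinity, then $|\eta-\pi|\asymp|v-1|$. In that case $\rho$ is comparable to the conditional $\chi^2$ divergence that motivates their score. Moreover $\delta\asymp\mathbb E|\eta-\pi|$, so $\delta^2\lesssim\rho\lesssim\delta$.

Rank sums are known to be insensitive to sparse alternatives (see Arias-Castro and Wang, 2017). Here this takes the following form.

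**Proposition 1.** *Let $0<r_n=o(n^{-1/2})$. For large $n$ there are alternatives with $g\equiv1$, $1/4\le\eta\le3/4$ and $\rho=r_n$, against which the Hu–Lei test has power tending to $\alpha$. This holds with ranking samples of size $n$, the true weights, and any sequence of nonrandom conformity scores.*

## 3 A matched-pair test from two rankings

### 3.1 The matched-pair statistic

Toss $n$ fair coins, and after each toss take the next unused observation from the indicated sample. This gives $n$ independent copies $(Z_i,L_i)$ of $(Z,L)$. After discarding at most half of them, we may assume that $n\ge4$ is a power of two.

Sort the observations by $t(X_i)$, breaking ties by index. Pair the first with the second, the third with the fourth, and so on. Then renumber the observations in increasing order of $s(Z_i)$. Pair $j$ has members $j^-<j^+$. With $\eta_i=\eta(Z_i)$, put
$$\xi_j=L_{j^+}-L_{j^-},\qquad \theta_j=\eta_{j^+}-\eta_{j^-}.$$
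Our statistic has the form $T=\sum_j\hat w_j\xi_j$.

Here is the heuristic behind the weights. If $s$ ranks exactly, then $\theta_j\ge0$. Suppose that $\hat w$ is independent of $\xi$, satisfies $\mathbb E\hat w_j\ge\theta_j$, and has risk $\mathbb E\|\hat w-\theta\|^2\le D$. Then $T$ has mean at least $\|\theta\|^2$ and fluctuations of order $\|\theta\|+\sqrt D$. Detection therefore requires only $\|\theta\|^2\gg\sqrt D$. With the isotonic risk $D\asymp n^{1/3}$, this reads $n\rho\gg n^{1/6}$.

Three things are needed: independent labels for fitting, weights biased upward, and suitable smoothing windows.

### 3.2 Setting labels aside

Let $G=n/4$, and call $\{4k-3,\dots,4k\}$ *group* $k$. Let $a_j\le b_j$ be the groups containing $j^-$ and $j^+$.

Regard groups as vertices and pairs as edges. This gives a 4-regular multigraph, with loops counted twice. Each component has an Euler circuit, whose length is twice the number of vertices and hence even. Color the edges alternately along each circuit. Every group then contains exactly two observations of each color.

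Fix a color and let $\mathcal J$ be the set of its pairs. Each $k$ occurs exactly twice in the list $(a_j,b_j)_{j\in\mathcal J}$. Let $A_k$ and $B_k$ be the labels of the other two observations in group $k$, in order of index. Given the $Z_i$, the vectors $A$, $B$ and $(\xi_j)_{j\in\mathcal J}$ are independent.

Throughout, label and probability sequences indexed by groups are extended by $0$ for $k\le0$ and by $1$ for $k>G$.

### 3.3 Weights that overestimate the effect

Let $\Pi$ be a partition of $\{1,\dots,G\}$ into intervals, and let $h(k)$ be the length of the interval containing $k$. We compare the labels just above a pair with those just below it:
$$\hat w_j=\frac1{h(b_j)}\sum_{i=1}^{h(b_j)}B_{b_j+i}-\frac1{h(a_j)}\sum_{i=1}^{h(a_j)}B_{a_j-i},\qquad T=\sum_{j\in\mathcal J}\hat w_j\xi_j. \tag{2}$$

### 3.4 Choosing the windows

A *dyadic interval* is a set of integers $I=(l,l+h]\subset(0,G]$, where $h$ is a power of two dividing $l$. Its contrast is
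$$\chi_I=h^{-1/2}(\mathbf 1_{I+2h}-\mathbf 1_{I-2h}).$$
Take a pilot sequence $x$, a threshold $\lambda$, and a power of two $M$. Starting from $(0,G]$, repeatedly halve every current interval $I$ with $|I|\ge2$ and $\langle\chi_I,x\rangle>\lambda$. Call the result $\Pi_0$. To obtain $\Pi$, cut each $I\in\Pi_0$ into intervals of length $\max(1,|I|/M)$.

Write $\gamma=1+n\varepsilon$. The choices are as follows.

- **Model I.** Take $\lambda=\gamma^{-1/2}$ and $M=1$. If $A_k$ is the label of observation $i$, let $x_k$ be the $i$th smallest of $t(X_1),\dots,t(X_n)$.
- **Model II.** Take $x=A$, $\lambda=4$, and $M\in[\sqrt\gamma,2\sqrt\gamma)$.

### 3.5 The algorithm

Define
$$r_{\rm I}=\varepsilon+\frac{\sqrt{\log n}}n+\frac{\tau^{1/3}(1+n\varepsilon)^{1/6}}{n^{5/6}},\qquad r_{\rm II}=\varepsilon+\frac{(1+n\varepsilon)^{1/4}}{n^{5/6}}. \tag{3}$$
From now on, $r$ denotes the rate for the model under discussion.

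**Algorithm 1.**

1. Form the pairs and groups, and color the pairs.
2. For each color, compute $\Pi$, $\hat w$ and $T$.
3. Reject if either color satisfies the chosen rule:
   - (R1) $T>\{1+\sqrt{\log(2/\alpha)}\}\,\|\hat w\|$;
   - (R2) $T>C_0nr$, with $C_0$ as in Theorem 2.

With cumulative sums, the running time is $O(n\log n)$.

## 4 Minimax properties

### 4.1 A lower bound for all tests

**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $\alpha$ and $\beta$, such that for $n\ge n_0$ and all $\varepsilon,\tau\in[0,1]$, the minimax separation is at least $cr_{\rm I}$ in Model I and at least $cr_{\rm II}$ in Model II. The bounds remain true if we also require $1/4\le\eta\le3/4$, and require that $t=\pi$ in Model I or that $t$ have zero ranking error in Model II.*

### 4.2 A matching upper bound

**Theorem 2.** *There are constants $C_0=C_0(\alpha)$ and $C_1=C_1(\alpha,\beta)$ such that Algorithm 1, tuned to the model and to $\varepsilon$, has the following properties for all $n\ge4$ and $\varepsilon,\tau\in[0,1]$.*

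*(a) If $t$ has zero ranking error, rule (R1) has level $\alpha$ for every score $s$.*

*(b) Rule (R2) has level $\alpha$ over all null pairs in the model.*

*(c) Each rule has power at least $1-\beta$ at every pair in the model with $\rho\ge C_1r$.*

Hence (3) gives the minimax separations up to constant factors. Three consequences follow.

1. At $\varepsilon=0$, the shift term in $r_{\rm I}$ dominates once $\tau\gtrsim(\log n)^{3/2}/\sqrt n$. A shift only slightly larger than $n^{-1/2}$ can therefore change the rate.
2. For $\tau=1$ and $\varepsilon\lesssim1/n$, both rates are $n^{-5/6}$. The worst-case sample size is of order $\rho^{-6/5}$, compared with $\rho^{-2}$ for the rank-sum test.
3. For $\tau=1$, we have $r_{\rm I}\asymp\varepsilon$ exactly when $\varepsilon\gtrsim n^{-4/5}$, and $r_{\rm II}\asymp\varepsilon$ exactly when $\varepsilon\gtrsim n^{-7/9}$. Beyond these points calibration cannot improve the order, because our lower bound $c\varepsilon$ holds even when both probability errors are at most $\varepsilon$.

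When $g$ is known, the covariate distributions can be equalized by resampling, as in Thams et al. (2023). This makes an ordering of $v$ much more valuable than an ordering of $\eta$.

**Corollary 1.** *If $g$ is known, $0<g<\infty$, and $v$ is a nondecreasing function of $s$, then the minimax separation is of order $\sqrt{\log n}/n$.*

**Remark 1.** For diffuse alternatives, the condition $\sqrt n\,\delta\to\infty$ can be weaker than ours. When both ranking errors are zero, one test can have both guarantees. Rule (R1) with $\hat w\equiv1$ is valid by the proof of part (a). Given the covariates, the sum of $\xi_j$ over all pairs has mean at least $\frac14\sum_i\mathbb E(|\eta_i-\pi(X_i)|\mid X_i)$. This follows from $\theta_j\ge0$ and the inequality $\mathbb E|U-a|\ge\frac12\mathbb E|U-\mathbb EU|$. By Chebyshev's inequality, this rule detects $\mathbb E|\eta-\pi|\ge Cn^{-1/2}$. It can be combined with Algorithm 1 by a Bonferroni correction.

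## 5 Two least favorable examples

We specify a pair of distributions by densities $1+u$ and $1-u$ with respect to a probability measure $\nu$, where $\int u\,d\nu=0$ and $|u|\le1/2$. Then
$$Z\sim\nu,\qquad \eta=(1+u)/2,\qquad \rho=\tfrac14\mathbb E\,\mathrm{Var}\{u(Z)|X\}.$$
In both examples $Y\in\{-1,1\}$ and $\nu$ is uniform. The parameters are chosen in Appendix B.

### 5.1 A known staircase

Let $X\in\{1,\dots,D\}$, and divide these values into $k$ rows of length $m\ge2$. Let $\Omega$ contain one uniformly chosen value from each row, independently across rows. With $\kappa=\tau/(2D)$ and $\zeta\in\{0,1/m\}$, define the null and the alternative by
$$u_0(x)=\kappa(2x-D-1),\qquad u_\Omega(x,y)=u_0(x)+\kappa y\{\mathbf 1_\Omega(x)-\zeta\}.$$
Take $t=(1+u_0)/2=\pi$, and let $s$ order $(x,y)$ lexicographically.

The steps of $u_0$ have height $2\kappa$. Hence both $u_0$ and $u_0+\kappa y\mathbf 1_\Omega$ are nondecreasing in $s$. Under the alternative,
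$$\rho\ge\frac{\kappa^2}{8m},\qquad \text{ranking error of }s\le\frac{\kappa^2\zeta^2}4. \tag{4}$$
The shift leaves room for an effect inside each stratum, and the ordering does not reveal which strata carry one. Taking $\tau=1$, $\zeta=0$ and $k=m\asymp n^{1/6}$ gives $\rho\asymp n^{-5/6}$. The choice $\zeta=1/m$ spends the permitted ranking error on cancelling the average effect.

### 5.2 A staircase with hidden steps

Let $x=(\sigma,d,i)\in\{-1,1\}\times\{1,\dots,D\}\times\{1,\dots,H\}$. Divide $\{1,\dots,H\}$ into consecutive rows of length $m\ge2$, and put
$$b_J(i)=\mathbf 1\{i=J\}-m^{-1}\mathbf 1\{i\text{ is in the row of }J\}.$$
Draw $J_1,\dots,J_D$ independently and uniformly from $\{1,\dots,H\}$. With $\kappa=1/(6D)$ and $\mathrm{sign}(0)=0$, define the null and the alternative by
$$u_0=\sigma\kappa\{2d-1+\mathrm{sign}(i-J_d)\},\qquad u_1=u_0+\sigma\kappa y\,b_{J_d}(i).$$
Let $t$ order the covariates lexicographically by $(\sigma d,\sigma i)$. Let $s$ order the observations lexicographically by $(\sigma d,\sigma i,\sigma y)$.

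Then $u_0$ is nondecreasing in both scores. Also, $u_1$ becomes nondecreasing in $s$ if the second term of $b_J$ is removed. Thus $t$ always has zero ranking error, and under the alternative,
$$\rho\ge\frac{\kappa^2}{8H},\qquad\text{ranking error of }s\le\frac{\kappa^2}{4mH}. \tag{5}$$
The main effects now sit at the steps of $\pi$. The values of $\pi$ would reveal these locations, but the score $t$ does not.

## 6 Discussion

When the covariate density ratio is known, the target of the joint classifier matters. An exact ordering of the conditional density ratio costs a factor $\sqrt{\log n}$ relative to exact probabilities. An exact ordering of the joint density ratio can cost a factor $n^{1/6}$. This suggests correcting for the shift before training the joint classifier.

The least favorable covariate distributions depend on $n$, and a particular fixed $g$ may admit a faster rate. We have not optimized constants or treated strongly unbalanced samples. The power guarantee also uses knowledge of $\varepsilon$, although the validity of (R1) does not. Whether one can adapt to $\varepsilon$ at no cost is left open.

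## Appendix A. Auxiliary lemmas

In this appendix $C$ is a universal constant that may change between occurrences.

**Lemma 1.** *(a) For $y\in\ell^2(\mathbb Z)$, we have $\sum_I\langle\chi_I,y\rangle^2\le C\|y\|^2$, where the sum is over all dyadic intervals.*

*(b) If $x_1\le\dots\le x_G\le x_1+\tau$ and $\lambda>0$, then*
$$\#\{I:\langle\chi_I,x\rangle>\lambda\}\le C\{\log n+(n\tau^2/\lambda^2)^{1/3}\}.$$

*Proof.* (a) Let $|I'|=h'\le h=|I|$. Then $|\langle\chi_I,\chi_{I'}\rangle|\le2\sqrt{h'/h}$. Since $\chi_{I'}$ sums to zero, the inner product vanishes unless one of the four jumps of $\chi_I$ lies in the interval of length $5h'$ spanned by the support of $\chi_{I'}$.

For fixed $I$ and $h'$ there are at most $C$ such $I'$. For fixed $I'$ and $h$ there are at most $C$ such $I$. Summing geometric series shows that the Gram matrix has bounded absolute row sums, and hence bounded operator norm.

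(b) Fix $h$, and set aside the first two and last two intervals of that length. The remaining contrasts equal $\sqrt h(\bar x_{i+2}-\bar x_{i-2})\ge0$, where $\bar x_i$ is the average over the $i$th interval. They sum to at most $4\tau\sqrt h$. So at most $4+\min(G/h,\,4\tau\sqrt h/\lambda)$ contrasts of this length exceed $\lambda$. Now sum over $h$. ∎

**Lemma 2.** *Let $W=\sum_j\theta_j^2$, summed over both colors. If $\rho>0$, then $\mathbb P(W<n\rho/4)\le12/(n\rho)$. If $\rho=0$, then $\mathbb EW\le2+4n\varepsilon$ in either model.*

*Proof.* A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb P(S<\mathbb ES/2)\le4/\mathbb ES$. In the original indexing, the variables $V_i=\mathrm{Var}\{\eta(Z_i)|X_i\}$ are independent with mean $\rho$. Thus $\sum_iV_i\ge n\rho/2$ except with probability $4/(n\rho)$.

Given the covariates, the pairs are fixed. The $\theta_j^2$ are then independent, and their means sum to at least $\sum_iV_i$. A second application of the inequality gives the first claim.

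If $\rho=0$, write $\eta_i=\psi(t(X_i))+d_i$, with $\psi$ nondecreasing and $\mathbb E\sum_id_i^2\le n\varepsilon$. The absolute within-pair differences of $\psi(t(X_i))$ sum to at most one. Hence $W\le2+4\sum_id_i^2$. ∎

For the remaining lemmas, fix a color and let $\phi$ attain the ranking error of $s$. Put $\phi_i=\phi(s(Z_i))$, which is nondecreasing in $i$. Set $p_k=\phi_{4k}$ and $\theta_j^*=\phi_{j^+}-\phi_{j^-}\ge0$. Define
$$\mathcal E=\sum_{i=1}^n(\eta_i-\phi_i)^2,\qquad R=\sum_{j\in\mathcal J}(\theta_j^*)^2,\qquad \mathcal B=\sum_{k=1}^G\{p_{k+h(k)}-p_{k-h(k)-1}\}^2 .$$
Then $\mathbb E\mathcal E\le n\varepsilon$ and $\|\theta-\theta^*\|^2\le2\mathcal E$, where vectors are restricted to $\mathcal J$.

Let $\eta^A_k,\phi^A_k$ be the values of $\eta_i,\phi_i$ at the observation supplying $A_k$, and define $\eta^B_k,\phi^B_k$ likewise. Both $\phi_k^A$ and $\phi_k^B$ lie in $[p_{k-1},p_k]$ for every $k\in\mathbb Z$. Finally, put $N=nr$, and note that $N\ge\gamma$.

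**Lemma 3.** *In either model, $\mathbb E(|\Pi|+\gamma\mathcal B)\le CN(N+n\rho)$.*

*Proof.* Write $z_I^*=\langle\chi_I,\phi^A\rangle$. For $I=(l,l+h]$, monotonicity gives $z_I^*\ge\sqrt h\,\Delta_I$, where $\Delta_I=p_{l+2h}-p_{l-h}$.

Suppose $I\in\Pi_0$ is cut into pieces of length $h'=h/M\ge2$. For $k\in I$, each difference $p_{k+h'}-p_{k-h'-1}$ is at most $\Delta_I$, and these differences sum to at most $(2h'+1)\Delta_I$. So $I$ contributes at most $3h'\Delta_I^2$ to $\mathcal B$. The groups with $h(k)=1$ contribute at most $\sum_k(p_{k+1}-p_{k-2})\le3$ in total. Therefore
$$\mathcal B\le3+\frac3M\sum_{I\in\Pi_0,\ |I|\ge2}(z_I^*)^2. \tag{6}$$

*Model I.* The size of $\Pi$ is one plus the number of halvings. By Lemma 1(b),
$$|\Pi|\le C\{\log n+(n\tau^2\gamma)^{1/3}\}\le CN^2 .$$
Every interval in (6) has $0\le z_I^*\le\gamma^{-1/2}+|\langle\chi_I,x-\phi^A\rangle|$. Lemma 1(a) then gives
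$$\mathcal B\le3+6|\Pi|/\gamma+C\|x-\phi^A\|^2 .$$
Sorting a sequence cannot increase its Euclidean distance from a nondecreasing sequence. Hence
$$\mathbb E\|x-\phi^A\|^2\le n\,\mathbb E\{t(X)-\phi(s(Z))\}^2\le3n(\rho+2\varepsilon).$$
The claim follows from $n\varepsilon\le\gamma\le N$.

*Model II.* Condition on the $Z_i$. Put $z_I=\langle\chi_I,\eta^A\rangle$, and call $I$ *active* if $z_I>1$. An active interval has $z_I^*>1/2$ or $|z_I-z_I^*|>1/2$. By Lemma 1, the number $Q$ of active intervals is at most $C(n^{1/3}+\mathcal E)$.

The variable $\langle\chi_I,A\rangle$ has mean $z_I$ and variance at most $1/2$. For inactive $I$, it therefore exceeds $4$ with probability at most $1/16$.

If $k\in I$ and $|I|=h$, then $\chi_I$ is supported in $\{i:h<|i-k|<3h\}$. Along a chain of successive children, the contrasts at alternate levels thus have disjoint supports. A given chain of $m$ inactive intervals is consequently halved throughout with probability at most $16^{-\lceil m/2\rceil}\le4^{-m}$.

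Every halved inactive interval ends such a chain, which starts at the root or at a child of an active interval. Hence
$$\mathbb E|\Pi_0|\le1+Q+(2Q+1)\sum_{m\ge1}2^{m-1}4^{-m}\le2Q+2 .$$

For active $I$ we have $z_I^2\,\mathbb P(\langle\chi_I,A\rangle\le4)\le64$. This is immediate if $z_I\le8$, and otherwise follows from Chebyshev's inequality. Thus
$$\mathbb E\sum_{I\in\Pi_0,\ |I|\ge2}(z_I)_+^2\le\mathbb E|\Pi_0|+64Q .$$
Apply $0\le z_I^*\le(z_I)_++|z_I-z_I^*|$ and Lemma 1(a) in (6), and remove the conditioning. We obtain
$$\mathbb E|\Pi|\le CM(n^{1/3}+\gamma),\qquad \mathbb E\mathcal B\le3+C(n^{1/3}+\gamma)/M .$$
Since $M\asymp\sqrt\gamma$, it follows that $\mathbb E(|\Pi|+\gamma\mathcal B)\le C(\sqrt\gamma\,n^{1/3}+\gamma^{3/2})\le CN^2$. ∎

**Lemma 4.** *Let $\mathbb E_*$ denote expectation given the $Z_i$ and $A$. There is a number $\mu\in[R,\,R+2\sqrt{R\mathcal B}]$, determined by these variables, such that*
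$$\mathbb E_*(T-\mu)^2+\mathbb E_*\|\hat w\|^2\le C\{|\Pi|+(1+\mathcal E)(R+\mathcal B+\mathcal E)\}.$$

*Proof.* Write (2) as $\hat w=KB$. Each group occurs twice among the endpoints of the pairs in $\mathcal J$. The Frobenius norm therefore satisfies
$$\|K\|_F^2=2\sum_{k=1}^G1/h(k)=2|\Pi| .$$
For $y\in\ell^2(\mathbb Z)$, let $y^\sharp_k=\sup_{h\ge1}h^{-1}\sum_{|i|\le h}|y_{k+i}|$. The discrete Hardy–Littlewood inequality states that $\|y^\sharp\|\le C\|y\|$. Since $|(Ky)_j|\le y^\sharp_{a_j}+y^\sharp_{b_j}$, we have $\|K\|_{\rm op}\le C$.

Put $w=K\eta^B$ and $w^*=K\phi^B$. By monotonicity, with $a=a_j$ and $b=b_j$,
$$0\le w_j^*-\theta_j^*\le(p_{b+h(b)}-p_{b-1})+(p_a-p_{a-h(a)-1}).$$
Hence $\|w^*-\theta^*\|^2\le4\mathcal B$. Because $\theta^*\ge0$, the number $\mu=\langle w^*,\theta^*\rangle$ lies in the stated interval.

Also $\|w-w^*\|^2\le C\mathcal E$. So each of $\|w\|^2$, $\|w^*\|^2$ and $\|\theta\|^2$ is at most $C(R+\mathcal B+\mathcal E)$. Independence of the $B_k$ gives $\mathbb E_*\|\hat w\|^2\le\|w\|^2+|\Pi|/2$.

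Finally,
$$T-\mu=\langle\hat w,\xi-\theta\rangle+\langle B-\eta^B,K^\top\theta\rangle+\langle w-w^*,\theta\rangle+\langle w^*,\theta-\theta^*\rangle .$$
The second moments of the four terms are at most $\mathbb E_*\|\hat w\|^2/2$, $C\|\theta\|^2$, $C\mathcal E\|\theta\|^2$ and $2\mathcal E\|w^*\|^2$, respectively. ∎

## Appendix B. Proofs of main results

### Proof of Theorem 1

Replace the samples by independent Poisson processes with intensities $2n(1\pm u)$ relative to $\nu$. Both contain at least $n$ points except with probability at most $4/n$. A test with errors $\alpha,\beta$ would therefore force every mixture of nulls and every mixture of alternatives to be at total variation distance at least $1-\alpha-\beta-4/n$.

In each construction below, the $\chi^2$ divergence between the mixtures is at most $Cc_0$. Here $C$ is universal and $c_0<1/16$ is ours to choose. Taking $c_0$ small in terms of $\alpha,\beta$, and $n$ large, rules out such a test. Constants $c>0$ may depend on $c_0$.

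We use the standard identity
$$\mathbb E_0(\ell\ell')=\exp\int\frac{(\Lambda-\Lambda_0)(\Lambda'-\Lambda_0)}{\Lambda_0}, \tag{7}$$
where $\ell,\ell'$ are the likelihood ratios of Poisson intensities $\Lambda,\Lambda'$ relative to $\Lambda_0$. For a null $u_0$ and alternatives $u_0+b$ and $u_0+b'$, the exponent is $4n\int bb'/(1-u_0^2)\,d\nu$. Averaging (7) over two independent draws from the prior gives $1+\chi^2$.

**Step 1: the term $\varepsilon$.** Let $X$ be constant, $s=t=1/2$, and $\nu$ uniform on $\{1,\dots,m\}\times\{-1,1\}$. Take $u_0=0$ and $u(i,y)=\frac12\sqrt\varepsilon\,\omega_iy$, with independent random signs $\omega_i$. Both $\rho$ and the probability error of $s$ equal $\varepsilon/16$. Moreover, $1+\chi^2=\cosh(n\varepsilon/m)^m$, which tends to $1$ as $m\to\infty$.

**Step 2: the term $\sqrt{\log n}/n$.** Let $X$ be constant, $\nu$ uniform on $(-1,1)$, $t=1/2$ and $s=(1+y)/2$. Put $k=\lfloor\{\log_2(\sqrt n/4)\}^{1/2}\rfloor$ and
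$$\varphi_i(y)=2^i\,\mathrm{sign}(y)\,\mathbf 1\{|y|>1-4^{-i}\},\qquad 1\le i\le k^2 .$$
These functions are nondecreasing and centered, and $\int\varphi_i\varphi_{i'}\,d\nu=2^{-|i-i'|}$.

Divide the indices into $k$ rows of length $k$, and let $\Omega$ select one index uniformly and independently from each row. Take $u_0=0$ and $u=\sqrt{c_0/n}\sum_{i\in\Omega}\varphi_i$. Then $|u|\le1/2$, the ranking error is zero, and $\rho\ge c_0k/(4n)$.

Given an independent copy $\Omega'$, the numbers $d_i=\sum_{i'\in\Omega'}2^{-|i-i'|}$ satisfy $d_i\le3$ and $\sum_id_i\le3k$. Using $e^x\le1+2x$ on $[0,1]$ within each row,
$$1+\chi^2=\mathbb E\exp\Big(4c_0\sum_{i\in\Omega}d_i\Big)\le\mathbb E\exp\Big(\frac{8c_0}k\sum_id_i\Big)\le e^{24c_0}.$$

**Step 3: the last term of $r_{\rm I}$.** We must obtain $n\rho\ge c(n\tau^2\gamma)^{1/6}$. If $n\tau^2<\gamma^5$, then $(n\tau^2\gamma)^{1/6}<\gamma$, and Steps 1 and 2 suffice. Otherwise use Section 5.1 with
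$$q=\lceil\gamma\rceil,\qquad m=\Big\lceil\{2n\tau^2/(c_0q^5)\}^{1/6}\Big\rceil,\qquad k=q^2m .$$
Since $q\le2\gamma$, the quantity rounded to obtain $m$ exceeds one. Hence $m\ge2$, and
$$\lambda:=\frac{6n\kappa^2}D=\frac{3n\tau^2}{2q^6m^6}\in\Big[\frac{c_0}{128q},\frac{c_0}q\Big].$$
By (4), $n\rho\ge k\lambda/48\ge cqm\ge c(n\tau^2\gamma)^{1/6}$.

The exponent in (7) is a sum of $k$ independent row terms
$$S=\sum_{x\text{ in the row}}\lambda_x\{\mathbf 1_\Omega(x)-\zeta\}\{\mathbf 1_{\Omega'}(x)-\zeta\},\qquad0\le\lambda_x\le\lambda .$$

If $n\varepsilon\le1$, take $\zeta=0$. The ranking error is zero and $q\le2$. Thus $1+\chi^2\le(1+2\lambda/m)^k\le e^{4c_0}$.

If $n\varepsilon>1$, take $\zeta=1/m$. By (4), $n$ times the ranking error is at most $k\lambda/(24m)\le q/24\le n\varepsilon$. Within a row, the vector $\mathbf 1_\Omega-\zeta$ has mean zero, norm at most one, and covariance matrix of operator norm $1/m$. So $\mathbb ES=0$, $|S|\le\lambda$, and $\mathbb ES^2\le\lambda^2/m$. From $e^S\le1+S+S^2$ we get $1+\chi^2\le\exp(k\lambda^2/m)\le e^{c_0}$.

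Steps 1 to 3 prove the theorem for Model I.

**Step 4: Model II.** If $n\varepsilon\le1$, use the Model I bound with $\tau=1$. If $n\varepsilon>1$ and $n^{1/6}<\gamma^{3/4}$, then $r_{\rm II}\le3\varepsilon$, and Step 1 applies.

In the remaining case, use Section 5.2 with
$$D=\lceil n^{1/3}\rceil,\qquad m=\lceil2D^{1/2}\gamma^{-3/4}\rceil,\qquad H=m\lceil\sqrt\gamma/c_0\rceil .$$
Then $2\le m\le3D^{1/2}\gamma^{-3/4}$ and $1/288\le n\kappa^2/D\le1/36$. By (5),
$$n\rho\ge cD/H\ge cn^{1/6}\gamma^{1/4}.$$
Also, $n$ times the ranking error is at most $D/(mH)\le\gamma/4\le n\varepsilon$. It remains to bound the divergence.

Under each mixture, the processes restricted to different values of $d$ are independent. Fix $d$ and write $J=J_d$. Let $\Lambda_J$ and $\Lambda_J+\Gamma_J$ be the null and alternative intensities on this part of the space. Integrals below include both populations, so each value of $i$ has measure $2/(DH)$.

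As the reference intensity, take the geometric mean $\Lambda_0=(\prod_J\Lambda_J)^{1/H}$. Then $\Lambda_0\ge n$ and $|\Lambda_J-\Lambda_0|\le4n\kappa$. Define
$$U_{JJ'}=\int\frac{(\Lambda_J-\Lambda_0)(\Lambda_{J'}-\Lambda_0)}{\Lambda_0},\qquad S_{JJ'}=\int\frac{\Gamma_J\Gamma_{J'}}{\Lambda_0}=\sum_i\lambda_ib_J(i)b_{J'}(i).$$
Each $i$ contributes at most $32n\kappa^2/(DH)\le1/H$ to $|U_{JJ'}|$. Thus $|U_{JJ'}|\le1$. Similarly, $0\le\lambda_i\le1/H$.

Let $\bar\ell_0$ and $\bar\ell_1$ be the likelihood ratios of the two mixtures relative to $\Lambda_0$. By the arithmetic–geometric mean inequality and the choice of $\Lambda_0$,
$$\bar\ell_0\ge\exp\Big\{-\frac1H\sum_J\int(\Lambda_J-\Lambda_0)\Big\}\ge\exp\Big\{-\frac1H\sum_JU_{JJ}\Big\}\ge e^{-1}.$$
For the middle step, put $x_J=\Lambda_J/\Lambda_0-1$, so that $|x_J|\le4\kappa\le1/2$. Then use $\sum_J\log(1+x_J)=0$ and $x_J-\log(1+x_J)\le x_J^2$.

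The function $\Gamma_J$ is odd in $y$, while $\Lambda_J$ and $\Lambda_0$ do not depend on $y$. The cross terms in (7) therefore vanish. The divergence for this value of $d$ satisfies
$$\chi_d^2\le e\,\mathbb E_0(\bar\ell_1-\bar\ell_0)^2=e\,\mathbb E_{J,J'}\{e^{U_{JJ'}}(e^{S_{JJ'}}-1)\}.$$

Now $S_{JJ'}=0$ unless $J$ and $J'$ share a row, which has probability $m/H$. Condition on a common row. Since $\mathbb Eb_J(i)=0$ and $\mathbb E|b_J(i)|\le2/m$, we have
$$\mathbb ES=0,\qquad \mathbb E|S|\le\frac4{mH},\qquad |S|\le\frac1H .$$
Moving $J$ within its row changes $\Lambda_J$ only on that row. Hence $U$ varies by at most $2m/H$ as $J$ and $J'$ range over the row. It follows that
$$\mathbb E\{e^U(e^S-1)\}\le\mathbb E(e^US)+e\,\mathbb ES^2\le e\cdot\frac{2m}H\cdot\frac4{mH}+\frac e{H^2}=\frac{9e}{H^2}.$$
So $\chi_d^2\le9e^2m/H^3$. Multiplying over $d$ gives
$$1+\chi^2\le\exp(9e^2Dm/H^3)\le\exp(9e^2c_0^3/4).\qquad∎$$

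### Proof of Theorem 2

Rounding $n$ down to a power of two changes (3) by at most a constant factor.

**(a)** Fix a color, and condition on the $Z_i$, $A$ and $B$. Under the null, $\eta_i=\pi(X_i)$ is nondecreasing along the order given by $t$. Thus $\|\theta\|\le\sum_j|\theta_j|\le1$, and $\langle\hat w,\theta\rangle\le\|\hat w\|$. Hoeffding's inequality gives
$$\mathbb P\{\langle\hat w,\xi-\theta\rangle>x\|\hat w\|\}\le e^{-x^2}.$$
Take $x^2=\log(2/\alpha)$ and sum over the two colors.

For the other parts, apply Markov's inequality to $\mathcal E$ and to the quantities in Lemmas 3 and 4, and use $\gamma\le N$. For any prescribed failure probability there is a constant $C$ such that, outside an event of that probability, both colors satisfy
$$\mathcal E\le C\gamma,\qquad\gamma\mathcal B\le CN(N+n\rho),\qquad|T-\mu|+\|\hat w\|\le C\sqrt{N(N+n\rho+R)}. \tag{8}$$

**(b)** If $\rho=0$, Lemma 2 gives $\mathbb ER\le2\mathbb EW+4\mathbb E\mathcal E\le C\gamma$. With probability at least $1-\alpha$, both colors therefore satisfy (8) and $R\le C\gamma$, where $C$ depends only on $\alpha$. On this event $\mu\le R+2\sqrt{R\mathcal B}\le CN$. Hence $T\le C_0N$ for a suitable $C_0=C_0(\alpha)$.

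**(c)** Suppose $n\rho\ge C_1N$, with $C_1$ large. With probability at least $1-\beta$, both (8) and $W\ge n\rho/4$ hold. One color then has $\|\theta\|^2\ge n\rho/8$. For that color,
$$R\ge\|\theta\|^2/2-2\mathcal E\ge n\rho/32\ge C_1N/32 .$$
By (8), $\|\hat w\|\le C\sqrt{NR}$ and $T\ge R-C\sqrt{NR}$, with $C$ independent of $C_1$. For $C_1$ large enough, $T$ exceeds both thresholds. ∎

### Proof of Corollary 1

The lower bound is Step 2 of the proof of Theorem 1.

For the upper bound, keep each labelled observation with probability $\min\{1,g(X)\}$ if $L=1$, and with probability $\min\{1,1/g(X)\}$ if $L=0$. Put $f_\wedge=\min(f_{1,X},f_{2,X})$ and $\omega=\int f_\wedge$. The number kept is $n'\sim\mathrm{Bin}(n,\omega)$.

Given $n'$, these observations form a labelled sample from a pair with common covariate density $f_\wedge/\omega$ and the original conditional densities. Its joint class probability is $v/(1+v)$. So it belongs to Model I with $t=1/2$ and $\varepsilon=\tau=0$. Its signal is
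$$\rho'=\frac1{8\omega}\int f_\wedge(x)\Delta(x)\,dx,\qquad\Delta(x)=\int\frac{\{f_1(y|x)-f_2(y|x)\}^2}{f_1(y|x)+f_2(y|x)}\,dy .$$
The original signal satisfies
$$\rho=\mathbb E\Big[\pi^2(1-\pi)^2\int\frac{\{f_1(y|X)-f_2(y|X)\}^2}{\pi f_1(y|X)+(1-\pi)f_2(y|X)}\,dy\Big]\le\mathbb E\{\min(\pi,1-\pi)\Delta(X)\}=4\omega\rho' .$$
Since $\rho'\le1/4$, this also gives $\omega\ge\rho$. Except with probability $4/(n\rho)$, we have $n'\ge n\omega/2$, and hence $n'\rho'\ge n\rho/8$.

The proof of Theorem 2 uses only the labelled sample. Apply parts (a) and (c) given $n'$, accepting if $n'<4$. ∎

### Proof of Proposition 1

Let $X$ be constant, let $\nu$ be uniform on $(-1,1)$, and take
$$u(y)=\tfrac12\,\mathrm{sign}(y)\,\mathbf 1\{|y|>1-16r_n\}.$$
Then $\rho=r_n$, and each population is at total variation distance $4r_n$ from $\nu$. Couple the two samples with two independent samples from $\nu$ so that $o_P(\sqrt n)$ observations differ. Use the same tie-breaking variables for both.

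The Hu–Lei statistic is $\sqrt n(1/2-\bar U)/\hat\sigma$, where $\bar U$ averages $n^2$ pairwise comparisons with values in $[0,1]$. With unit weights, $\hat\sigma^2$ is $1/12$ plus the empirical variance of the normalized midranks of the first sample within the second. Changing one observation changes both $\bar U$ and $\hat\sigma^2$ by $O(1/n)$.

Theorem 1 of Hu and Lei, in the case $\hat g=g\equiv1$, states that under the null the statistic converges in distribution to $N(0,1)$ for any conformity scores. By the coupling, it has the same limit under these alternatives. ∎
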